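\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newcommand\CC{{\mathbb C}}
\newcommand\DD{{\mathbb D}}
\newcommand\RR{{\mathbb R}}
\newcommand\TT{{\mathbb T}}
\newcommand\ZZ{{\mathbb Z}}
\newcommand\EE{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\GN{{\mathcal N}}
\newcommand\ol{\overline}
\newcommand\wH{\widehat H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Phase retrieval on level curves of inner functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that two functions in the Nevanlinna class of the unit disc have the same modulus almost everywhere on the unit circle and on one arc of a level curve $\{|\theta|=r\}$ of a non-constant inner function $\theta$. We prove that they agree up to a unimodular constant if $\theta$ has a zero, and also if the singular measure of $\theta$ charges a closed set whose $\delta$-neighbourhood has length $o(1/\log(1/\delta))$. This covers every Blaschke product, and more generally every inner function that is not cyclic in the Bergman space. The known theorems on an interior or a tangent circle are the two simplest cases. The size condition is sharp: we construct a counterexample with $O$ in place of $o$. For an arbitrary inner function, the unit circle and two arcs at levels $r$ and $r'$ suffice when $\log r/\log r'$ is irrational. For the harmonic measure of a boundary set, the unit circle and an arc of a level curve suffice exactly when the level is irrational.
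\end{abstract}

\maketitle

\section{Background}

We are concerned with the following question:
{\em along which curves in the unit disc $\DD$ does the modulus of an analytic function, together with its modulus on the unit circle $\TT$, identify the function up to a constant factor?}
We work in the Nevanlinna class $\GN$, which contains all the Hardy spaces. Let us call a set $E\subset\DD$ {\em determining} if any $f,g\in\GN$ with $|f|=|g|$ a.e.\ on $\TT$ and $|f|=|g|$ on $E$ satisfy $f=\lambda g$ for some $\lambda\in\TT$. Some curves are not determining: the Blaschke factors with zeros $i/2$ and $-i/2$ have the same modulus on $(-1,1)$.

Pohl, Li and Boche \cite{PLB} proved that an $H^1$ function without a singular factor can be recovered from its modulus on $\TT$ and on a circle $r\TT$, $0<r<1$. Perez \cite{perez} then showed that $r\TT$ is determining.

Chalendar and Partington \cite{CP} ask in general on which sets the modulus identifies an $H^1$ function. They extended Perez's theorem to infinite subsets of any circle in $\DD$ and to circles internally tangent to $\TT$, and they analysed all pairs of circles in $\DD$. There are related results for intersecting segments in \cite{JKP,perez,CP}, and for entire functions on parallel lines in \cite{liehr,well}. In all these situations the reflection in the curve is defined on the whole Riemann sphere.

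For a non-constant inner function $\theta$ and $0<r<1$, write
\[
\Gamma(\theta,r)=\{z\in\DD:|\theta(z)|=r\}.
\]
The circles in $\DD$ are the level sets of single Blaschke factors, and the tangent circles are those of singular inner functions with one atom. This suggests that the theorems of \cite{perez,CP} may be the first cases of a theorem about all inner functions. Some evidence comes from Stephenson and Sundberg \cite{SS}, who proved that if $\Gamma(\theta_1,r)$ and $\Gamma(\theta_2,r)$ share an arc, then $\theta_1=\lambda\theta_2$. That is the case of our question in which one of the two unknown functions is the one defining the curve. In general $f$ and $g$ are unrelated to $\theta$, their moduli vary along the arc, and the reflection in the arc exists only locally.

We prove that a subset of $\Gamma(\theta,r)$ with a limit point in $\DD$ is determining whenever $\theta$ has a zero (Theorem \ref{thm:zero}). The same holds for singular $\theta$ whose measure charges a closed set with $\delta$-neighbourhoods of length $o(1/\log(1/\delta))$ (Theorem \ref{thm:sing}). It is false for inner functions in general, and it already fails when $o$ is replaced by $O$ (Theorem \ref{thm:counter}). We also treat the level curves of Green's functions of bounded domains, and decide the question for all level curves of harmonic measure in $\DD$.

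The idea of carrying a reflection to the Riemann surface of the relation between two functions comes from the theory of shared level curves; see \cite{steph,SS}. We combine it with the symmetry of Brownian motion. The last step in the proof of Theorem \ref{thm:sing} is modelled on the martingale proof of the F.\ and M.\ Riesz theorem, and it takes place in a variant of Korenblum's star domains.

\section{Results}

\subsection{Arcs of level curves}\label{sec:arcs}

Throughout, $B_t$ is planar Brownian motion started in $\DD$, and $\tau$ is its exit time from $\DD$. The letter $C$ denotes a positive constant whose value may change. A meromorphic function is of {\em bounded type} if it is a quotient of two $H^\infty$ functions, and we count $\infty$ as a real value. We use the following standard facts, for which see \cite{durrett}.

\begin{itemize}
\item Almost surely, $B_t$ avoids a given countable set for $t>0$. With positive probability it follows a given path to within a given error.
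\item (L\'evy) If $F$ is analytic and non-constant in $\DD$, then $F(B_t)=W_{A(t)}$ for $t<\tau$, where $W$ is a planar Brownian motion and $A(t)=\int_0^t|F'(B_s)|^2\,ds$.
\item (Doob) If $H$ is of bounded type, then $H(B_t)$ tends almost surely, as $t\to\tau$, to the nontangential limit of $H$ at $B_\tau$.
\end{itemize}

We say that a function $H$ on $\DD$ {\em ends in} a set $\Sigma$ if, for every starting point, $H(B_t)$ tends almost surely to a point of $\Sigma$ as $t\to\tau$. For functions of bounded type this means that the boundary values lie in $\Sigma$ a.e. By the theorems of L\'evy and Doob, if $H$ ends in $\Sigma$ and $\Pi$ is a non-constant inner function, then $H\circ\Pi$ ends in $\Sigma$.

To linearly independent analytic functions $f$ and $g$ we attach the non-constant meromorphic function
\begin{equation}\label{eq:H}
H=i\,\frac{f+g}{f-g}.
\end{equation}
Away from the common zeros of $f$ and $g$, it is real exactly where $|f|=|g|$. If $f,g\in\GN$ and $|f|=|g|$ a.e.\ on $\TT$, then $H$ is of bounded type and ends in $\RR$. Conversely, for any non-constant $H$ with these two properties, the canonical factorization shows that $(H-i)/(H+i)$ is a quotient of two linearly independent inner functions. These have the same modulus wherever $H$ is real.

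As in \cite{CP}, a convergent sequence is as good as an arc.

\begin{lem}\label{lem:arc}
Let $u$ be harmonic and non-constant near $z_1\in\DD$. Suppose that $u=c$ and $|f|=|g|$ on a sequence of distinct points tending to $z_1$. Then the function \eqref{eq:H} is real on an arc of $\{u=c\}$.
\end{lem}

\begin{proof}
In a suitable local coordinate $\zeta$ centred at $z_1$ we have $u=c+\im\zeta^n$. The level set is thus a finite union of segments through $\zeta=0$, and one of them contains infinitely many of the points. Rotate this segment onto the real axis. The meromorphic functions $H(\zeta)$ and $\ol{H(\bar\zeta)}$ then agree on a sequence tending to $0$, so they are equal.
\end{proof}

Let $F$ be analytic and non-constant in $\DD$, let $H$ be meromorphic there, and put $\DD'=\{z\in\DD:F'(z)\ne0\}$. For $z\in\DD'$ let $\iota(z)$ be the germ of $H\circ F^{-1}$ at $F(z)$, using the branch of $F^{-1}$ that returns to $z$. Let $X$ be the component containing $\iota(\DD')$ in the space of all meromorphic germs at points of $\CC$. It is a Riemann surface, on which the base point $p(x)$ of the germ $x$ is a local coordinate. Write $U=\im p$, and let $\wH(x)$ be the value of $x$ at $p(x)$. Then
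\[
F=p\circ\iota,\qquad H=\wH\circ\iota\qquad\hbox{on }\DD'.
\]

For $a\in\RR$, let $\sigma_a$ send the germ of $k$ at $w_0$ to the germ of $w\mapsto\ol{k(\bar w+2ia)}$ at $\bar w_0+2ia$. This is a continuous involution of the space of germs, and
\[
U\circ\sigma_a=2a-U,\qquad \wH\circ\sigma_a=\ol{\wH}.
\]
The composition $\sigma_a\sigma_{a'}$ translates each germ by $2i(a-a')$ and preserves $\wH$. A germ $x$ is fixed by $\sigma_a$ exactly when $U(x)=a$ and $\wH$ is real on a horizontal segment through $x$. If $X$ contains such a germ, then $\sigma_aX=X$.

The next result shows that a symmetry along one arc spreads over the whole surface.

\begin{thm}\label{thm:reflect}
Let $0<2c<b\le\infty$. Suppose that $0<\im F<b$, that $\im F$ ends in $\{0,b\}\cap\RR$, and that $H$ ends in $\RR\cup\{\infty\}$. If $H$ is real on an arc of $\{\im F=c\}$, then
\[
\sigma_0X=\sigma_cX=X,
\]
and $\wH$ is real at every point of $X$ where $U\in2c\ZZ$. In particular, $H$ is real wherever $\im F\in2c\ZZ$.
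\end{thm}

\begin{proof}
Take an interior point $z_0\in\DD'$ of the arc. Then $x_0=\iota(z_0)$ is fixed by $\sigma_c$. Hence $\sigma_cX=X$, and $\sigma_cV=V$, where $V$ is the component of $\{0<U<2c\}$ containing $x_0$.

Start $B$ at $z_0$ and write $F(B_t)=W_{A(t)}$. By the hypotheses on $F$, the time $A(\tau)$ is the exit time of $W$ from $\{0<\im w<b\}$. Since $B$ stays in $\DD'$, the path $\iota(B)$ gives a lift of $W|_{[0,A(\tau))}$ to $X$ starting at $x_0$. Let $\eta$ be the exit time of $W$ from $\{0<\im w<2c\}$. Almost surely we have the following.
\begin{enumerate}
\item If $\im W_\eta=2c$, then $\eta<A(\tau)$, so the lift exists on the closed interval $[0,\eta]$.
\item If $\im W_\eta=0$, then $\eta=A(\tau)$, so the lift exists on $[0,\eta)$ and $\wH$ has a real limit along it.
\end{enumerate}
The reflection $W\mapsto\ol W+2ic$ preserves the law of $W$ and exchanges the two cases. It acts on lifts by $\sigma_c$, so it preserves both conclusions. Therefore both conclusions hold in both cases. That is, almost surely the lift leaves $V$ at a point of $X$, and $\wH$ is real at that point.

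Near each point of its boundary $\partial V$ in $X$, the set $V$ is a half-disc whose horizontal diameter lies in $\partial V$. The lift leaves $V$ through any given segment of $\partial V$ with positive probability. So $\wH$ is real on a dense subset of $\partial V$, and hence on all of it. The lower part of $\partial V$ is therefore fixed pointwise by $\sigma_0$, and the upper part by $\sigma_{2c}$. Both parts are non-empty, and in particular $\sigma_0X=X$.

Put $T=\sigma_c\sigma_0=\sigma_{2c}\sigma_c$. Then $TV=\sigma_{2c}V$ and $T^{-1}V=\sigma_0V$, so $T^{-1}V\cup\ol V\cup TV$ is a neighbourhood of $\ol V$. Thus $\bigcup_{n\in\ZZ}T^n\ol V$ is open. It is also closed, because $2cn\le U\le2c(n+1)$ on $T^n\ol V$, which makes the union locally finite. So it equals $X$. Every point where $U\in2c\ZZ$ now belongs to some $T^n\partial V$, and $\wH$ is real there.

The last assertion follows on $\DD'$, and at the zeros of $F'$ by continuity.
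\end{proof}

\subsection{Inner functions with a zero}

Part (ii) of the next theorem applies to every non-constant Blaschke product, finite or infinite. For a single Blaschke factor it gives \cite[Thm.\ 2.2]{perez} and \cite[Cor.\ 2.9]{CP}.

\begin{thm}\label{thm:zero}
Let $\theta$ be a non-constant inner function, and let $E\subset\Gamma(\theta,r)$ have a limit point in $\DD$.
\begin{enumerate}
\item[(i)] If $f,g\in\GN$ and $|f|=|g|$ a.e.\ on $\TT$ and on $E$, then $|f|=|g|$ on the whole of $\Gamma(\theta,r^{2n})$ for every $n\ge1$.
\item[(ii)] If $\theta$ has a zero, then $E$ is determining.
\item[(iii)] If $E'\subset\Gamma(\theta,r')$ has a limit point in $\DD$ and $\log r/\log r'$ is irrational, then $E\cup E'$ is determining.
\end{enumerate}
\end{thm}

\begin{proof}
If $f$ and $g$ are linearly dependent, then $f=\lambda g$ with $\lambda\in\TT$. So suppose that they are independent, and define $H$ by \eqref{eq:H}. By Lemma \ref{lem:arc}, $H$ is real on an arc of $\Gamma(\theta,r)$.

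Let $Z$ be the zero set of $\theta$, and let $\Pi:\DD\to\DD\setminus Z$ be a universal covering map. Its radial limits lie in $\TT\cup Z$, and $Z$ is countable, so $\Pi$ is inner. Hence $\theta\circ\Pi=e^{iF}$, where $\im F$ is positive and ends in $\{0\}$. Apply Theorem \ref{thm:reflect} to $F$ and $H\circ\Pi$, with $b=\infty$ and $c=\log(1/r)$. We find that $H$ is real on each $\Gamma(\theta,r^{2n})$, which is (i).

Suppose that $\theta(z_1)=0$. One of $H$ and $1/H$ is analytic in a small disc about $z_1$. For large $n$, the set $\Gamma(\theta,r^{2n})$ contains a Jordan curve in that disc. An analytic function in a disc that is real on a Jordan curve is constant. This contradiction proves (ii).

In (iii), Theorem \ref{thm:reflect} applies to the same surface $X$ with $c'=\log(1/r')$ as well. So $X$ is invariant under translation by $2i(jc+kc')$ for all $j,k\in\ZZ$. Since $\wH$ is real on $\{U=0\}$, it is real on $\{U=a\}$ for a dense set of $a\in\RR$. It is then real everywhere, and hence constant, which is again a contradiction.
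\end{proof}

\begin{rem}
Part (i) also contains the theorem of \cite{SS} quoted above. If $\Gamma(\theta_1,r)$ and $\Gamma(\theta_2,r)$ share an arc, then (i), applied to each function in turn, gives $\Gamma(\theta_1,r^{2n})=\Gamma(\theta_2,r^{2n})$ for all $n$. Hence $r^4\le|\theta_1/\theta_2|\le r^{-4}$, and the quotient is constant.
\end{rem}

We obtain a version of the two-circle theorem on domains of any connectivity, with no assumption of boundary regularity.

\begin{cor}
Let $f$ and $g$ be bounded analytic functions on a bounded domain $\Omega$, with $|f|-|g|\to0$ at $\partial\Omega$. Suppose that $|f|=|g|$ on a set that has a limit point in $\Omega$ and lies in a level curve of a Green's function of $\Omega$. Then $f=\lambda g$ for some $\lambda\in\TT$.
\end{cor}

\begin{proof}
Let $\Pi:\DD\to\Omega$ be a universal covering map. By Myrberg's theorem \cite[Ch.\ XI]{tsuji}, the Green's function with pole $a$ lifts to $-\log|\theta|$, where $\theta$ is the Blaschke product with zero set $\Pi^{-1}(a)$. The radial limits of $\Pi$ lie in $\partial\Omega$, so Theorem \ref{thm:zero}(ii) applies to $f\circ\Pi$ and $g\circ\Pi$.
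\end{proof}

If two complete level sets are used, then neither boundary values nor a growth condition are needed.

\begin{cor}
Let $\theta$ be an inner function with a zero, and let $0<r'<r<1$. If $f$ and $g$ are analytic in $\DD$ and $|f|=|g|$ on $\Gamma(\theta,r)\cup\Gamma(\theta,r')$, then $f=\lambda g$ for some $\lambda\in\TT$.
\end{cor}

\begin{proof}
Let $D$ be a component of $\{|\theta|<r\}$ containing a zero. It is simply connected, so there is a conformal map $R$ of $\DD$ onto $D$. As $\theta$ is inner, Brownian motion leaves $D$ at a point of $\Gamma(\theta,r)$ almost surely. Thus $(\theta\circ R)/r$ is inner. If $f$ and $g$ were independent, then $H\circ R$ would end in $\RR\cup\{\infty\}$ and be real on a level set of this inner function. These are the only properties used in the proof of Theorem \ref{thm:zero}(ii), so $H$ would be constant.
\end{proof}

\subsection{Level curves of harmonic measure}

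Let $m$ be normalized Lebesgue measure on $\TT$. For a measurable set $S\subset\TT$ with $0<m(S)<1$, let $\omega_S$ be the Poisson integral of its indicator function. When $S$ is an arc, $\{\omega_S=c\}$ is a circular arc meeting $\TT$ at the angle $\pi c$. The distinction between rational and irrational angles, familiar from \cite{perez,CP}, turns out to persist for every $S$.

\begin{thm}\label{thm:harm}
Let $0<c<1$, and let $E\subset\{\omega_S=c\}$ have a limit point in $\DD$. Then $E$ is determining if and only if $c$ is irrational.
\end{thm}

\begin{proof}
Take $F$ analytic with $\im F=\omega_S$. The function $e^{\pi F}$ has positive imaginary part, so it is of bounded type, and its boundary values are real. If $c=j/n$, then $H=e^{n\pi F}$ is also real on $\{\omega_S=c\}$. So $E$ is not determining.

Now let $c$ be irrational. Replacing $S$ by its complement if necessary, we may assume that $c<1/2$. If $E$ is not determining, then Lemma \ref{lem:arc} gives a non-constant $H$ to which Theorem \ref{thm:reflect} applies with $b=1$.

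Let $c'$ be the largest multiple of $2c$ below $1$. Then $c'>1/2$, and $H$ is real on the non-empty level set $\{\omega_S=c'\}$. We may therefore apply Theorem \ref{thm:reflect} to $i-F$ at the level $1-c'$. For the original surface $X$ this gives $\sigma_1X=X$. So $X$ is invariant under translation by $2i(jc+k)$ for all $j,k\in\ZZ$. As in Theorem \ref{thm:zero}(iii), this forces $H$ to be constant.
\end{proof}

\subsection{Singular inner functions}

Let $\theta=e^{iF}$ be a non-constant singular inner function with singular measure $\mu$. Thus
\[
u(z):=\im F(z)=\int_\TT P(z,\zeta)\,d\mu(\zeta),\qquad P(z,\zeta)=\frac{1-|z|^2}{|z-\zeta|^2}.
\]
There are now no closed level curves. We show instead that a failure of uniqueness restricts the size of the argument $\re F$ of $\theta$.

\begin{lem}\label{lem:arg}
Suppose that a subset of $\Gamma(\theta,r)$ has a limit point in $\DD$ but is not determining. Then there are a constant $C$ and a superharmonic function $s$ on $\DD$, finite on $\DD'$, such that
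\[
|\re F(z)|\le s(z)+C\log\frac1{1-|z|}\qquad(z\in\DD).
\]
\end{lem}

\begin{proof}
We have a non-constant $H$ of bounded type to which Theorem \ref{thm:reflect} applies, with $b=\infty$ and $c=\log(1/r)$. For $x\in X$, let $d(x)$ be the radius of the largest disc about $p(x)$ to which the germ $x$ extends meromorphically. Laplacians on $X$ are taken in the coordinate $p$.

\medskip
{\em Step 1: $d$ is finite.}
If not, $X$ consists of the germs of one meromorphic function $k$ on $\CC$. Then $H=k\circ F$, and $k$ has period $2ic$. Frostman's theorem \cite[Thm.\ II.6.4]{garnett}, applied to the inner function $(F-i)/(F+i)$, says that $(F-w)/(F-\bar w)$ is a Blaschke product for almost every $w$ in the upper half-plane. Choose $w_0$, with $k(w_0)\notin\{H(0),\infty\}$, so that this holds at all the points $w_n=w_0+2icn$, $n\ge0$. Then
\[
\sum_{F(z)=w_n}\log\frac1{|z|}=\log\left|\frac{F(0)-\bar w_n}{F(0)-w_n}\right|\sim\frac{u(0)}{cn}\qquad(n\to\infty).
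\]
Summing over $n$, we see that the zeros of $H-k(w_0)$ violate the Blaschke condition. This is impossible. (The same harmonic series appears in \cite[Thm.\ 2.13]{CP}.)

\medskip
{\em Step 2: where $d$ is large, $X$ is a vertical strip.}
By a {\em band} we mean a subset of $X$ consisting of the germs of a meromorphic function on a strip $\{\alpha<\re w<\beta\}$, where the function extends to no larger vertical strip. By Step 1, at least one of $\alpha,\beta$ is finite. Distinct bands are disjoint, by the identity theorem. Put $\xi=\re p$. Let $d_0=\min(\xi-\alpha,\beta-\xi)$ on a band, and $d_0=0$ at points that lie in no band. We claim that
\begin{equation}\label{eq:d0}
d\le d_0+2c.
\end{equation}
Indeed, suppose that $d(x)>\rho+2c$ with $\rho>0$, and choose $n$ with $2cn\le U(x)\le2c(n+1)$. The germ $x$ extends to a neighbourhood of the rectangle
\[
|\re w-\xi(x)|<\rho,\qquad 2cn\le\im w\le2c(n+1).
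\]
By Theorem \ref{thm:reflect} it is real on the two horizontal sides. Repeated Schwarz reflection extends it to the whole strip $|\re w-\xi(x)|<\rho$, so $d_0(x)\ge\rho$.

\medskip
{\em Step 3: a majorant of $|\xi|$ that is harmonic where $d$ is large.}
Let $q(\xi)=\sqrt{1+\xi^2}$. Fix a smooth $\kappa:\RR\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a band with $\beta-\alpha>4$, let $l$ be the affine function that agrees with $q$ at $\alpha$ and $\beta$. If $\beta=\infty$ take $l(\xi)=q(\alpha)+\xi-\alpha$, and if $\alpha=-\infty$ take $l(\xi)=q(\beta)+\beta-\xi$. In each case $|l'|\le1$ and $0\le l-q\le2d_0$ on the band. Define
\[
\Psi=q(\xi)+\kappa(d_0)\bigl(l(\xi)-q(\xi)\bigr)
\]
on these bands, and $\Psi=q(\xi)$ on the rest of $X$.

If a coordinate disc of radius less than $1/2$ meets the part $\{d_0\ge1\}$ of a band, then it lies in that band. It follows that $\Psi$ is smooth on $X$. Also $\Psi\ge|\xi|$, and $\Delta\Psi\le C_0$ for a constant $C_0>0$ depending only on $\kappa$. By \eqref{eq:d0}, $\Delta\Psi=0$ wherever $d>2+2c$.

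\medskip
{\em Step 4: a superharmonic function on $X$.}
The function $d$ is locally Lipschitz. Given $x\in X$, the circle $|w-p(x)|=d(x)$ contains a point $a$ across which the extension of $x$ cannot be continued meromorphically. So $d\le|p-a|$ near $x$, with equality at $x$. Put $\psi=\log(1+1/d)$. For any $C_1>0$ we then have
\begin{equation}\label{eq:support}
\Psi-C_1\psi\le\Psi-C_1\log\Bigl(1+\frac1{|p-a|}\Bigr)
\end{equation}
near $x$, with equality at $x$. The Laplacian of the right side at $x$ is
\[
\Delta\Psi(x)-\frac{C_1}{d(x)(1+d(x))^2}.
\]
By Step 3 this is negative for every $x$, once $C_1>C_0(2+2c)(3+2c)^2$. By \eqref{eq:support}, the value of $\Psi-C_1\psi$ at $x$ is then at least its mean over each sufficiently small circle about $x$. So $\Psi-C_1\psi$ is superharmonic on $X$.

\medskip
{\em Step 5: return to the disc.}
Since $\im F>0$, we have $|F(z)|\le C/(1-|z|)$. Cauchy's estimates give $C_2$ such that $|F'(z)|\le C_2(1-|z|)^{-2}$, and $|F''|\le C_2(1-|z|)^{-3}$ on the disc of radius $(1-|z|)/2$ about $z$.

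For $z\in\DD'$, consider the disc about $z$ of radius $\rho=|F'(z)|(1-|z|)^3/(2C_2)$. There $|F'-F'(z)|\le|F'(z)|/2$. So $F$ is injective on this disc, and the image contains the disc of radius $\rho|F'(z)|/2$ about $F(z)$. Hence $d(\iota(z))\ge\rho|F'(z)|/2$, and
\[
\psi(\iota(z))\le C_3+4\log\frac1{1-|z|}-2\log|F'(z)|.
\]
Therefore the function
\[
s=(\Psi-C_1\psi)\circ\iota-2C_1\log|F'|+C_1C_3,
\]
which is superharmonic on $\DD'$, satisfies $s\ge|\re F|-4C_1\log\frac1{1-|z|}$. It is bounded below near each zero of $F'$, so it extends superharmonically to $\DD$, and the inequality persists.
\end{proof}

For a closed set $K\subset\TT$, let $K_\delta=\{\zeta\in\TT:\dist(\zeta,K)<\delta\}$. We call $K$ {\em slim} if
\[
m(K_\delta)=o\left(\frac1{\log(1/\delta)}\right)\qquad(\delta\to0).
\]

\begin{thm}\label{thm:sing}
Let $\theta$ be a singular inner function whose singular measure gives positive mass to some slim set, and let $0<r<1$. Then every subset of $\Gamma(\theta,r)$ with a limit point in $\DD$ is determining.
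\end{thm}

\begin{proof}
Suppose not, and take $s$ from Lemma \ref{lem:arg}. Let $K$ be slim with $\mu(K)>0$, and put
\[
v(z)=\int_KP(z,\zeta)\,d\mu(\zeta),\qquad
\Omega=\{z\in\DD:1-|z|^2>\tfrac12\dist(z,K)^2\}.
\]
Start $B$ at a point $z_0\in\DD'$ so close to $0$ that $P(z_0,\cdot)\ge3/4$, and let $\tau_\Omega$ be its exit time from $\Omega$. Since $\ol\Omega\cap\TT\subset K$ and $m(K)=0$, we have $\tau_\Omega<\tau$ almost surely.

On $\partial\Omega\cap\DD$ we have $v\le\mu(K)/2$, whereas $v(z_0)\ge3\mu(K)/4$. Stop $v(B_t)$ at $\tau_\Omega$ or when it reaches a level $y>v(z_0)$. As $|F|\ge u\ge v$, optional stopping gives
\begin{equation}\label{eq:lower}
\PP\Bigl(\sup_{t\le\tau_\Omega}|F(B_t)|\ge y\Bigr)\ge\frac{\mu(K)}{4y}.
\end{equation}

Next let $Y=\sup_{t\le\tau}\log(2/\dist(B_t,K))$. If $B$ comes within $\delta$ of $K$, then the conditional probability that $B_\tau\in K_{2\delta}$ is bounded below by an absolute constant. Hence
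\[
\PP(Y\ge M)\le C\,m(K_{4e^{-M}})=o(1/M)\qquad(M\to\infty),
\]
and so $\EE\min(Y,M)=o(\log M)$.

For large $M$, let $S$ be the first time that $B$ leaves $\Omega$ or $\log(2/\dist(B_t,K))$ reaches $M$. Up to time $S$ the path stays in a fixed compact subset of $\DD$, and the definition of $\Omega$ gives
\[
\log\frac1{1-|B_S|}\le2\min(Y,M).
\]
By Lemma \ref{lem:arg},
\[
\EE|F(B_S)|\le u(z_0)+s(z_0)+C\,\EE\min(Y,M)=o(\log M).
\]
Since $|F|^{1/2}$ is subharmonic, Doob's $L^2$ maximal inequality gives
\[
\EE\sup_{t\le S}|F(B_t)|\le4\,\EE|F(B_S)|=o(\log M).
\]
On the other hand, $S=\tau_\Omega$ when $Y<M$. So \eqref{eq:lower} implies that
\[
\EE\sup_{t\le S}|F(B_t)|\ge\int_{v(z_0)}^M\Bigl(\frac{\mu(K)}{4y}-\PP(Y\ge M)\Bigr)dy
=\frac{\mu(K)}4\log M+O(1).
\]
This is a contradiction.
\end{proof}

A single point is slim, so the theorem includes the result on tangent circles \cite[Cor.\ 2.14]{CP}. It also links the problem with a classical one in operator theory.

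\begin{cor}
If the inner function $\theta$ is not cyclic for the shift on the Bergman space, then every subset of $\Gamma(\theta,r)$ with a limit point in $\DD$ is determining.
\end{cor}

\begin{proof}
By the theorem of Korenblum \cite{kor} and Roberts \cite{rob}, either $\theta$ has a zero or its singular measure charges a Beurling--Carleson set. The latter is a closed set $K$ with $\int_0^1m(K_t)\,dt/t<\infty$; see \cite{IN} for equivalent forms of this condition. Such a set is slim, because
\[
m(K_\delta)\log\frac1\delta\le2\int_\delta^{\sqrt\delta}m(K_t)\,\frac{dt}t\to0.
\]
Now apply Theorem \ref{thm:zero}(ii) or Theorem \ref{thm:sing}.
\end{proof}

\subsection{A level set that is not determining}

We now show that the rate in Theorem \ref{thm:sing} is the best possible. The function $H$ will be real on many level sets, and it will be of bounded type because it omits a Cantor set of positive capacity.

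Let $\ell_0=10^{-4}$ and $\ell_{k+1}=\ell_k^2$, and put $\ell_{-1}=\infty$. The interval of generation $0$ is $[0,\ell_0]$. Each interval of generation $k$ contains three of generation $k+1$. These have length $\ell_{k+1}$ and are placed at its left end, its centre and its right end. Let $L$ be the resulting Cantor set, and put $G=\CC\setminus L$. We call the components of $\RR\setminus L$ gaps. The two gaps next to an interval of generation $k$ have length at least $\ell_{k-1}/4$.

Label the gaps with $0$ or $1$ so that the two gaps next to each interval of the construction have different labels. This can be done by induction: if an interval lies between labels $a$ and $1-a$, give its two new gaps the labels $1-a$ and $a$, in that order. Let $\chi:\RR\setminus L\to\{0,1\}$ be the label, and let $\Phi$ be analytic in the upper half-plane with imaginary part the Poisson integral of $\chi$.

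Then $0<\im\Phi<1$, and $\Phi$ continues across a gap with label $a$ as $\ol{\Phi(\bar w)}+2ia$. So $\Phi$ can be continued along every path in $G$, and the imaginary part of any branch is an integer exactly at the real points. The functions $\xi=\re\Phi$ and $\varphi=\Phi'$ are single-valued on $G$, and
\[
\varphi(w)=\frac1\pi\int_\RR\frac{\chi(t)\,dt}{(t-w)^2}\qquad(w\notin\RR).
\]
We write $dA$ for area measure.

\begin{lem}\label{lem:cantor}
{\rm(a)} The set $L$ has positive logarithmic capacity.

{\rm(b)} If $\gamma$ is a path in $G$ from $i$ to $w$, then
\[
\log\frac1{\dist(w,L)}\le C\Bigl(1+\max_\gamma|\xi|\Bigr).
\]

{\rm(c)} If $N\ge0$ is subharmonic on $\CC\setminus\{i\}$, then
\[
\int_G\frac{N(w)}{\dist(w,L)^2}\,dA(w)\le C\int_GN|\varphi|^2\,dA.
\]
The constants in {\rm(b)} and {\rm(c)} are absolute.
\end{lem}

\begin{proof}
The measure on $L$ giving mass $3^{-k}$ to each interval of generation $k$ has energy at most $\sum_k3^{-k}\log(4/\ell_k)$. This is finite, since $\log(1/\ell_k)=2^k\log(1/\ell_0)$, and (a) follows.

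Let $J$ be an interval of generation $k$ with midpoint $x_J$, and write $\rho=|w-x_J|$. Consider the annulus
\[
A_J=\{16\ell_k\le\rho\le\ell_{k-1}/128\}.
\]
On $\{|t-x_J|<\ell_{k-1}/4\}\setminus J$, the label $\chi$ agrees with the indicator function of a half-line ending at $x_J$. Hence, for one choice of sign,
\[
\Bigl|\pm\pi\varphi(w)-\frac1{w-x_J}\Bigr|\le\frac{4\ell_k}{\rho^2}+\frac{32}{\ell_{k-1}}\le\frac1{2\rho}\qquad(w\in A_J).
\]
In particular,
\begin{equation}\label{eq:collar}
|\varphi|\ge\frac1{2\pi\rho}\quad\hbox{and}\quad\dist(w,L)\ge\frac\rho2\qquad\hbox{on }A_J.
\end{equation}
Moreover $\pm\partial\xi/\partial\rho\ge1/(2\pi\rho)$ on $A_J$, and $\xi$ varies by at most $3/2$ on each circle in $A_J$ centred at $x_J$.

In (b) we may suppose that $\ell_{k+1}<\dist(w,L)\le\ell_k$ with $k\ge1$. Then $\gamma$ meets both boundary circles of some $A_J$ of generation $k$, so
\[
2\max_\gamma|\xi|\ge\frac1{2\pi}\log\frac{\ell_{k-1}}{2048\,\ell_k}-\frac32.
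\]
Since $\ell_{k-1}/\ell_k=\ell_{k+1}^{-1/4}$, this proves (b).

For (c), let $D_J=\{\rho<16\ell_k\}$ and $R_J=\{16\ell_k\le\rho<32\ell_k\}\subset A_J$. The rings $R_J$ are pairwise disjoint. We claim that
\begin{equation}\label{eq:cover}
\frac1{\dist(w,L)^2}\le C|\varphi(w)|^2+C\sum_J|J|^{-2}{\bf 1}_{D_J}(w)\qquad(w\in G).
\end{equation}
By \eqref{eq:collar} this holds on every $A_J$, and hence when $w$ lies in no $D_J$. Otherwise let $k$ be the last generation in which $w$ lies in some $D_J$. If $\dist(w,L)\ge\ell_k/256$, then \eqref{eq:cover} is clear. If not, then $w\in A_{J'}$, where $J'$ is the interval of generation $k+1$ containing a nearest point of $L$. This proves \eqref{eq:cover}.

The means of $N$ over circles about $x_J$ increase with the radius on $D_J\cup R_J$. So, by \eqref{eq:collar},
\[
|J|^{-2}\int_{D_J}N\,dA\le|J|^{-2}\int_{R_J}N\,dA\le C\int_{R_J}N|\varphi|^2\,dA.
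\]
Summing over $J$ gives (c).
\end{proof}

\begin{thm}\label{thm:counter}
Let $0<r<1$. There are a non-constant singular inner function $\theta$ and linearly independent inner functions $f$ and $g$ such that
\[
|f|=|g|\quad\hbox{on }\Gamma(\theta,r^n)\hbox{ for every }n\ge1,
\]
and the closed support $K$ of the singular measure of $\theta$ satisfies
\[
m(K_\delta)=O\left(\frac1{\log(1/\delta)}\right)\qquad(\delta\to0).
\]
\end{thm}

\begin{proof}
Since $\theta$ may be replaced by a positive power, it is enough to take $r=1/e$.

\medskip
{\em Step 1: the functions.}
Let $\Pi:\DD\to G$ be a universal covering map with $\Pi(0)=i$, and let $\widetilde\Phi$ be the analytic continuation of $\Phi\circ\Pi$ from $0$ to $\DD$. Let $D$ be the component of $\{\im\widetilde\Phi>0\}$ containing $0$. By the minimum principle $D$ is simply connected, so there is a conformal map $R$ of $\DD$ onto $D$ with $R(0)=0$. Put
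\[
F=\widetilde\Phi\circ R,\qquad u=\im F,\qquad H=\Pi\circ R.
\]
Then $H'$ has no zeros, $\re F=\xi\circ H$ and $F'=(\varphi\circ H)H'$. Also $H$ is real wherever $u$ is an integer.

An analytic function in $\DD$ that omits a compact set of positive capacity is of bounded type, by the theorem of Nevanlinna and Frostman \cite[Ch.\ X]{nev}. So $\Pi$ and $H$ are of bounded type. Almost surely, then, $\Pi(B_t)$ has a finite limit as $t\to\tau$, and this limit lies in $L$ because $\Pi$ is a covering map. By Lemma \ref{lem:cantor}(b), $\widetilde\Phi(B_t)$ is unbounded on $[0,\tau)$. But up to the exit time from $D$ it is a time change of a Brownian path confined to a half-plane, and so it is bounded. Therefore Brownian motion leaves $D$ at a point of $\DD$ almost surely.

By conformal invariance, $R$ ends in $\partial D\cap\DD$. Hence $u$ ends in $\{0\}$ and $H$ ends in $\RR\setminus L$. Thus $\theta=e^{iF}$ is a singular inner function, and $(H-i)/(H+i)=f/g$ with $f,g$ inner and linearly independent. These have the same modulus on every $\Gamma(\theta,e^{-n})$. It remains to estimate $K$. From now on $B$ starts at $0$.

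\medskip
{\em Step 2: distortion estimates.}
We show that
\begin{equation}\label{eq:bieb}
\left|\frac{H''}{H'}\right|\le\frac{40\,|H'|}{\dist(H,L)}\qquad\hbox{on }\DD,
\end{equation}
and that almost surely $H$ extends analytically across $\zeta=B_\tau$, with
\begin{equation}\label{eq:koebe}
\dist(\zeta,K)\ge\frac{\dist(H(\zeta),L)}{40\,|H'(\zeta)|}.
\end{equation}

Let $y\in\ol D\cap\DD$ and $w=\Pi(y)$. Let $Q$ be the disc about $w$ of radius $\dist(w,L)/10$, and let $j$ be the branch of $\Pi^{-1}$ on $Q$ with $j(w)=y$. If $\im\widetilde\Phi\circ j$ has no zeros, then $j(Q)\subset D$, and $h=R^{-1}\circ j$ is univalent on $Q$.

Otherwise $\im\widetilde\Phi\circ j$ vanishes exactly on $Q\cap\RR$, and $j$ maps exactly one component $Q^+$ of $Q\setminus\RR$ into $D$. Since $w$ lies in the closure of $Q^+$, the other component lies in the mirror image of $Q^+$. As $0\in L$, a disc $Q$ that contains $i$ has radius at most $1/9$ and cannot meet $\RR$. So here $i\notin Q$, and $h=R^{-1}\circ j$ has no zeros on $Q^+$. Also $|h|\to1$ at $Q\cap\RR$. By reflection, $h$ extends to a univalent analytic function on $Q$. Then $H$ and $F$ extend across the arc $h(Q)\cap\TT$, on which $u=0$. In particular $h(Q)$ does not meet $K$.

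In both cases $H\circ h$ is the identity. Bieberbach's inequality for $h$ at $w$, with $y=R(z)$, gives \eqref{eq:bieb}. Koebe's one-quarter theorem, with $y=\lim_{t\to\tau}R(B_t)$, gives \eqref{eq:koebe}.

\medskip
{\em Step 3: the size of $K$.}
Let $M$ be large, and let $\mathcal E$ be the event that $\sup_{t<\tau}|F(B_t)|<M$. Brownian motion from $F(0)$ reaches modulus $M$ before leaving the upper half-plane with probability $O(1/M)$. So $\PP(\mathcal E)\ge1-C/M$. By Lemma \ref{lem:cantor}(b),
\begin{equation}\label{eq:distL}
\dist(H(B_\tau),L)\ge e^{-CM}\qquad\hbox{on }\mathcal E.
\end{equation}

For $0<\rho<1$, let $\Omega$ be the component of $\{|z|<\rho,\ |F|<M\}$ containing $0$. Let $S$ be the exit time from $\Omega$, and $\mathcal G$ the Green's function of $\Omega$ with pole at $0$. By the Poisson--Jensen formula,
\[
N(w):=\sum_{z\in\Omega,\ H(z)=w}\mathcal G(z)=\EE\log|H(B_S)-w|-\log|i-w|,
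\]
so $N$ is non-negative and subharmonic on $\CC\setminus\{i\}$. For $v$ harmonic in $\DD$, Green's formula gives
\[
\EE\bigl(v(B_S)-v(0)\bigr)^2=\frac1\pi\int_\Omega|\nabla v|^2\,\mathcal G\,dA.
\]
We apply this to $\log|H'|$ and to $u$, making the change of variable $w=H(z)$. Using \eqref{eq:bieb} and Lemma \ref{lem:cantor}(c), we obtain
\begin{align*}
\EE\log^2\left|\frac{H'(B_S)}{H'(0)}\right|
&\le C\int_G\frac{N(w)}{\dist(w,L)^2}\,dA(w)\le C\int_GN|\varphi|^2\,dA\\
&\le C\,\EE\,u(B_S)^2\le CM\,\EE\,u(B_S)=CMu(0).
\end{align*}
On $\mathcal E$ we have $S\to\tau$ as $\rho\to1$. By Fatou's lemma and Chebyshev's inequality,
\[
\PP\bigl(\mathcal E\cap\{|H'(B_\tau)|>e^M\}\bigr)\le C/M.
\]
Together with \eqref{eq:koebe} and \eqref{eq:distL}, this shows that $\dist(B_\tau,K)\ge e^{-CM}$ outside an event of probability $C/M$. Since $B_\tau$ has distribution $m$, the bound for $m(K_\delta)$ follows.
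\end{proof}

\begin{rem}
The example also shows that the irrationality in Theorem \ref{thm:zero}(iii) is needed, since two levels with a rational ratio of logarithms are both integer powers of a single level. Theorems \ref{thm:sing} and \ref{thm:counter} locate the threshold in terms of the size of $K_\delta$. They do not characterize the individual singular measures for which uniqueness fails.
\end{rem}

\subsection{Inverse images of circles}

We finish by combining the preceding results. For inner functions with a slim set of singularities on $\TT$, and in particular for all finite Blaschke products, they settle every configuration.

\begin{thm}
Let $\theta$ be a non-constant inner function that extends analytically across $\TT\setminus K$, where $K$ is slim or empty. Let $\mathcal C$ be a circle or line meeting $\DD$, and let $E\subset\{z\in\DD:\theta(z)\in\mathcal C\}$ have a limit point in $\DD$. Then $E$ fails to be determining if and only if $\mathcal C$ crosses $\TT$ at two points, at an angle that is a rational multiple of $\pi$.
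\end{thm}

\begin{proof}
Suppose that $\mathcal C\subset\DD$. Choose an automorphism $\phi$ of $\DD$ with $\phi(\mathcal C)=r\TT$. Then $E\subset\Gamma(\phi\circ\theta,r)$. Either $\phi\circ\theta$ has a zero, or it is singular with its measure carried by $K$. So $E$ is determining, by Theorem \ref{thm:zero}(ii) or Theorem \ref{thm:sing}.

Suppose that $\mathcal C$ is tangent to $\TT$ at $\alpha$. Then $E$ lies in a level set of the singular inner function $\exp\bigl(-(\alpha+\theta)/(\alpha-\theta)\bigr)$. Its measure is carried by $K$ and the countably many points of $\TT\setminus K$ where $\theta=\alpha$. It therefore charges a slim set, and Theorem \ref{thm:sing} applies.

Finally, suppose that $\mathcal C$ crosses $\TT$. Let $\phi$ be a M\"obius map of $\DD$ onto the upper half-plane that sends the crossing points to $0$ and $\infty$. It sends $\mathcal C\cap\DD$ to a ray $\{\arg w=\pi c\}$, where $\pi c$ is the angle of crossing. The function $\frac1\pi\arg(\phi\circ\theta)$ is the harmonic measure of $\{\zeta\in\TT:\phi(\theta(\zeta))<0\}$, and it equals $c$ on $E$. The result follows from Theorem \ref{thm:harm}.
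\end{proof}

\end{document}
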